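# On the Connectivity of the Adversarial Loss Landscape: No Width Is Enough

Claude

*Autonomous unpublished manuscript*

## Abstract

We study whether overparameterization connects the solutions of adversarial training. In vanilla training it does: on $N$ samples, every sublevel set of the loss of a ReLU network is connected once each hidden layer has $2N$ neurons. We prove that no such width exists under an adversarial budget. For every depth, we construct a distribution with separated classes that a network of constant size classifies robustly. For every small budget $\epsilon>0$ and every $l_p$ norm, a single large sample from it has, with high probability, exponentially many components of robust solutions at all large widths simultaneously. The components remain distinct when neurons are permuted, and the barriers between them decay with neither the width nor the sample size. A variant has exponentially many spurious valleys. For two-layer networks of width $m$, we show that the normalized margin at which connectivity returns lies between orders $m^{-4}$ and $m^{-1}$.

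## 1 Introduction

Small input perturbations can change the predictions of neural networks [14], and adversarial training [10] is the standard defense. It is harder to optimize than vanilla training and needs larger models. Liu et al. [9] traced these difficulties to the loss landscape. Among other things, they found experimentally that flat curves connect the minima under small budgets, but not under large ones.

Such barriers might be removable. They could reflect the permutation symmetry of the neurons [15], or a network that is too narrow. In vanilla training, enough width connects all solutions on any finite dataset [11], so one might expect adversarial training merely to need more of it. We show that this expectation is false at every depth.

**Contributions.** 1) We prove that one finite training set can have exponentially many components of robust solutions at every large width, counted up to permutation and separated by constant barriers. This holds for random samples, all $l_p$ norms and arbitrarily small budgets. 2) We prove the corresponding statement for spurious valleys. 3) For two-layer networks, we show that the effect occurs at polynomially small normalized margins and disappears above margin $C/m$.

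**Notation and Terminology.** Let $\sigma(t)=\max(t,0)$. The function $f_\theta:\mathbb R^d\to\mathbb R$ is a fully connected ReLU network with biases and $L$ hidden layers of widths $m_1,\dots,m_L$. We write $|m|=\sum_l m_l$, and "two-layer" means $L=1$. For data $(x_i,y_i)\in\mathbb R^d\times\{\pm1\}$, the adversarial loss is

$$\mathcal L_\epsilon(\theta)=\frac1N\sum_{i=1}^N\ \max_{\|x-x_i\|_p\le\epsilon}\log\big(1+e^{-y_if_\theta(x)}\big).$$

The robust error $\mathcal E_\epsilon(\theta)$ is the fraction of indices $i$ for which $y_if_\theta\le0$ somewhere in the ball around $x_i$. A network is *robust* if $\mathcal E_\epsilon(\theta)=0$. Note that $\mathcal L_\epsilon\ge\mathcal E_\epsilon\log 2$.

Networks are *mutually disconnected* in a set if none lies in the same connected component as a copy of another with its hidden neurons permuted. The norm of an affine function is the Euclidean norm of its coefficients.

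## 2 Related Work

**Adversarial Robustness.** Zhao et al. [18] and Liu et al. [9] observed barriers in the adversarial loss along paths between trained models. Tatro et al. [15] reduced such barriers substantially by aligning neurons. Gao et al. [7] and Zhang et al. [17] proved convergence of adversarial training for very wide networks near their initialization. Those results do not describe the rest of the landscape.

**Loss Landscape of Deep Neural Networks.** Mode connectivity was observed in [5, 8]. A width proportional to the sample size excludes spurious valleys [16] and connects the sublevel sets [11, 12]. Approximate connectivity follows from norm bounds [1, 6] or from stability under dropout [4].

The closest negative result is due to Kuditipudi et al. [4]. For each width, they construct a dataset generated by two neurons on which the global minima of a two-layer network are disconnected. Their dataset depends on the width, as it must in vanilla training. For the Gaussian population loss, Safran and Shamir [13] found spurious local minima, and Zimmermann et al. [19] gave one teacher for which they persist at every width. The latter results concern local minima of two-layer regression. We fix a finite dataset before choosing the widths, allow any depth, and separate solutions by barriers of constant height.

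Two ingredients of our construction have precedents. Data gadgets that force kinks and equations between neurons appear in hardness proofs for training [2]. Chains of successive cancellations resemble the paths used in ridge function interpolation [3]. The new difficulty is to make a fixed amount of data control arbitrarily many neurons, using only strict sign constraints.

## 3 Theoretical Analysis

We first recall the vanilla case, then treat positive budgets, and finally discuss the margin.

### 3.1 Vanilla Training

The following fact is known [11]. We include a short proof in Appendix B.1.

**Proposition 1.** *If all widths are at least $2N$, every sublevel set of $\mathcal L_0$ is connected.*

The reason is that at most $N$ neurons of a layer are linearly independent on the data. The others can be freed and used to build a second solution. Under a positive budget the network is evaluated on a continuum, so this argument fails.

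### 3.2 Adversarial Training

Our main result is geometric and does not refer to a threat model.

**Theorem 1.** *For every $L\ge1$ there are $d_0$ and $m_0$ such that, for every $d\ge d_0$, there are compact sets $K_\pm\subset\mathbb R^d$ and bounded open sets $U_\pm\supset K_\pm$ with the following property. For all widths $m_1,\dots,m_L\ge m_0$, at least $2^{|m|/2}$ networks satisfy $\inf_{U_y}yf_\theta>0$ for $y=\pm1$ and are mutually disconnected in*

$$\mathcal C=\{\theta:\ yf_\theta>0\text{ on }K_y\text{ for }y=\pm1\}.$$

We give the construction in Appendix A and the proof in Appendices B.2 and B.3. The sets do not depend on the widths, and $U_+$ and $U_-$ necessarily have disjoint closures. The theorem applies to every dataset whose perturbation sets with label $y$ cover $K_y$ and stay inside $U_y$. Random samples have this property.

**Theorem 2.** *Fix $L$ and $d\ge d_0$. Let $\mathcal D$ be any distribution under which both labels occur and the support of class $y$ contains $K_y$ and lies in $U_y$. There is $\epsilon_0>0$ such that, for every $\epsilon\in(0,\epsilon_0]$, there is $\kappa>0$ for which the following holds. With probability at least $1-e^{-\kappa N}/\kappa$ over $N$ independent samples, simultaneously for all $p\in[1,\infty]$ and all widths $m_l\ge m_0$:*

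1. *There are $2^{|m|/2}$ robust networks such that every path from one to a permuted copy of another contains a point with $\mathcal E_\epsilon\ge\kappa$.*
2. *For every $0<\tau<\kappa\log2$, the set $\{\mathcal L_\epsilon\le\tau\}$ contains $2^{|m|/2}$ mutually disconnected networks.*

The proof is in Appendix B.4. The class densities may be smooth, and width $m_0$ already suffices to fit the data robustly. On the same sample, Proposition 1 gives connected sublevel sets at $\epsilon=0$ for all widths from $2N$ on. Hence no function of the sample size, dimension, depth, budget and class separation bounds the width needed for connectivity in adversarial training.

The components need not contain robust networks.

**Theorem 3.** *Fix $L$, $d\ge d_0$ and a sufficiently small $\epsilon>0$. There are a distribution with bounded, separated classes and constants $c,\tau>0$ for which the following holds with probability at least $1-e^{-cN}/c$. For all $p$ and all widths $m_l\ge m_0+3$, we have $\inf\mathcal L_\epsilon=0$. Nevertheless, $\{\mathcal L_\epsilon\le\tau\}$ contains $2^{|m|/2}$ mutually disconnected networks on whose components $\mathcal E_\epsilon\ge c$ everywhere.*

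We prove this in Appendix B.5. From these networks, no path with nonincreasing loss reaches a robust classifier.

### 3.3 The Role of the Margin

For a two-layer network $f_\theta=b+\sum_{j=1}^m a_j\sigma(\lambda_j)$ with affine preactivations $\lambda_j$, define the normalized margin

$$\operatorname{mar}(\theta)=\frac{\min_i\min_{\|x-x_i\|_p\le\epsilon}y_if_\theta(x)}{\sum_j|a_j|\,\|\lambda_j\|}.$$

**Theorem 4.** *Let $L=1$ and $m>m_0$ in Theorem 2. There are $c,C>0$, depending only on $d$, such that the networks in part 1 can be chosen with $\operatorname{mar}(\theta)\ge cm^{-4}$. All networks with $\operatorname{mar}(\theta)>C/m$ lie in one component of the set of robust networks.*

The proof is in Appendix B.6. The second statement follows from the pruning argument of [4, 6]. The first shows that its margin requirement is necessary, up to the exponent.

## 4 Why No Neuron Can Be Freed

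In our two-layer networks, all but a bounded number of neurons form a *chain*. On two line segments, called *rails*, the data force the output of the chain to be almost zero. One neuron, the *anchor*, is forced to have a kink on the first rail. The first chain neuron cancels this kink but creates one on the second rail. The next neuron cancels that kink, and so on. The chain can have any length, and it has two choices at almost every step.

Separated classes cannot impose an exact equation, and a fixed tolerance would let a long chain fade out gradually. We therefore make the network set its own tolerance. On many small triples of points with alternating labels, only one neuron, the *gauge*, has a kink. Classifying these triples forces the equations we need, up to an error proportional to the size of the gauge. One further triple forces the gauge to be much smaller than the anchor.

For deeper networks, each layer receives its own copy of the construction on its own input coordinates. Product data prevent the layers from interfering.

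## 5 Discussion

**Model capacity.** In our examples, the number of components grows exponentially as neurons are added. A proof that width makes the adversarial landscape benign must therefore restrict either the data or the solutions considered.

**Weight decay.** For $L=1$, the barriers survive an $l_2$ penalty with coefficient at most $c'm^{-4}$, for a small constant $c'$. Indeed, by Theorem 4, our networks can be rescaled to have loss at most $\frac\kappa4\log2$ and squared norm $O(m^4)$.

**Limitations.** The distribution is constructed and the constants are large. The sample must be dense enough for its perturbation sets to cover $K_\pm$. We do not show that gradient descent from a random initialization reaches these components, or that they cause the barriers measured in [9].

## 6 Conclusion

We have shown that the connectivity of wide networks on finite data does not survive an adversarial budget. At every depth, a fixed training set can have exponentially many separated solutions, or exponentially many spurious valleys, however wide the network is.

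---

## A The Two-Layer Construction

The construction has two parameters that are needed only for deep networks: an integer $d'\ge0$ and a number $\bar\rho>0$. For $L=1$, take $d'=0$.

A small number $\delta>0$ is chosen after all the geometry. Throughout the appendices, $C$ and $O(\cdot)$ denote constants and bounds that are **independent of $\delta$, the widths and the network**.

### A.1 Coordinates and Neurons

A *type* $k$ consists of a parity in $\{0,1\}$ and a kind in $\{\mathrm{double},\mathrm A,\mathrm B,\mathrm{end}\}$, so there are eight types. The sign $\varsigma_k$ is $-1$ for parity 0 and $+1$ for parity 1. The gain $\gamma_k$ is 2 for the kind "double" and 1 otherwise. The input has the following coordinates.

| Coordinates | Resting value |
|---|---|
| $(u_k,v_k)$ for each type $k$ | $(-2,1)$ |
| $s$ | $-1$ |
| $r_{e,y}$ for $e\in\{0,1\}$, $y=\pm1$ | $-1$ |
| $z$ | $-1$ |
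| $(q_j,q_j')$ for each *switch* $j$ | $(-M,-M)$ |
| $w_1,\dots,w_4$ | $-1$ |
| $\pi_1,\dots,\pi_{d'}$ | $-1$ |
| any number of unused coordinates | $0$ |

The first three rows are the 21 *core* coordinates. The switches and $M$ are specified in A.2. Inequalities on $\pi$ are coordinatewise.

For $e\in\{0,1\}$, define a linear map $\Gamma_e(\xi,\tau)$ into the space $\mathbb R^{17}$ of $(u,v,s)$ by

$$(u_k,v_k)=\begin{cases}(\xi,\tau)&k\text{ has parity }1-e,\\ \gamma_k(\xi-\tau,\tau)&k\text{ has parity }e\text{ and kind other than end},\\ (-\xi,3\xi)&k\text{ has parity }e\text{ and kind end},\end{cases}\qquad s=\begin{cases}\xi-2\tau&e=0,\\-\xi&e=1.\end{cases}$$

Choose rational linear forms $\psi_{e,1},\dots,\psi_{e,15}$ whose common kernel is the plane $\Gamma_e(\mathbb R^2)$. Scale them so that $|\psi_{e,i}|\le\frac12$ on $[-3,3]^{17}$, and put $\psi_{e,0}=0$.

The *fixed neurons* are:

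- the *pin walls* $-\varsigma_k\sigma(u_k+v_k)$ and $-\varsigma_k\sigma(2u_k+v_k)$, for each type $k$;
- the *rail walls* $y\,\sigma(r_{e,y}+\psi_{e,i})$, for each $(e,y)$ and $0\le i\le15$;
- the neurons $\sigma(q_j+q_j'+W_j^*)$, $-\sigma(q_j)$, $-\sigma(q_j')$ of each switch $j$, where $W_j^*$ is a linear form in the core coordinates;
- the neurons $\sigma(w_1),\sigma(w_2),-\sigma(w_3),-\sigma(w_4)$;
- the *carry neurons* $\sigma(\pi_1),\dots,\sigma(\pi_{d'})$.

Let $F$ be their sum. The *nominal form* of a fixed neuron is the argument of $\sigma$. The nominal forms of the walls span all linear forms in the core coordinates.

The remaining neurons are:

- a positive *gauge*, with nominal form $z$;
- a negative *anchor*, with nominal form $s$;
- $n$ *chain neurons*. One of type $k$ has sign $\varsigma_k$, and its nominal forms are all the functions $\tau u_k-v_k$ with $0\le\tau\le1$.

The chain neurons of one type form a *group*, and every other neuron is a group by itself. The walls, the anchor and the chain groups are the *core groups*. A group is *on* at $x$ if all its nominal forms are positive there, and *off* if all are negative. A point is *regular* if every group is on or off. At rest, all groups are off.

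**Lemma 1.** *Every group has a jump pair: two regular points with $\pi<\bar\rho$ at which only the state of this group differs. The same holds for the core groups in the core space.*

*Proof.* The hyperplanes of the single-neuron groups are distinct. Each meets the open set where $\pi<\bar\rho$ and $v_k>\max(0,u_k)$ for all $k$. Cross the hyperplane at a generic point of this intersection. For chain group $k$, take $(u_k,v_k)=(1,3)$ and $(1,-\frac12)$, with all other coordinates at rest. ∎

### A.2 Switches

Let $V_g^*$ be the sign times the nominal form if $g$ is a fixed neuron, and let $V_g^*=0$ for every other group. Each switch has a *label* $\Lambda_j$, a rational vector indexed by the core groups. We set

$$W_j^*=\Lambda_j\cdot V^*=\sum_g\Lambda_{j,g}V_g^*.$$

For a regular core point $c$, let $\chi(c)$ be the indicator vector of the core groups that are on. The resting core point $c_0$ has $\chi(c_0)=0$.

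We need a separate switch for each of these labels:

- **(a)** for each type $k$, the vector with entries $-\frac12$ on the two pin walls of $k$ and on chain group $k$;
- **(b)** for each $(e,y)$, the vector with entries $-1$ on all pin walls and $-\frac12$ on the rail walls of $(e,y)$;
- **(c)** the elements of a rational basis of $\{R:\ R\text{ is supported on the walls and }R\cdot V^*=0\}$.

Unlisted entries are zero. An *equation* is a pair $(c,J)$ of a regular core point and a set of switches with $\chi(c)+\sum_{j\in J}\Lambda_j=0$.

**Lemma 2.** *There are finitely many labeled switches, including (a)–(c), and finitely many equations $(c,J)$, such that the linear system $\sum_{j\in J}X_j=0$, taken over these equations, has only the zero solution.*

*Proof.* We add switches by operations that preserve the last property.

The equation $(c,\{j\})$ adds a switch labeled $-\chi(c)$. Given a set $J$ of existing switches, the equation $(c_0,J\cup\{j\})$ adds one labeled $-\sum_{i\in J}\Lambda_i$. This gives negatives, copies and sums. By Lemma 1, we obtain every integer vector.

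To divide the label $\Lambda$ of a switch $j_0$ by a positive integer $h$, add $j_1,\dots,j_h$ labeled $-\Lambda/h$ and $j$ labeled $\Lambda/h$. Use the equations $(c_0,\{j,j_i\})$ for $1\le i\le h$, and $(c_0,\{j_0,\dots,j_h\})$. They give $X_{j_i}=-X_j$ and $hX_j=X_{j_0}=0$. ∎

We add four more switches with label 0, called I, II, III and the *port*. Choose $M$ larger than $1+|W_j^*|$ for all $j$, on $[-3,3]^{21}$ and at the core points of all equations. *Turning on* switch $j$ means setting $q_j=q_j'=M$. Its three neurons are then on and sum to $W_j^*$.

### A.3 Zeros That Determine the Fixed Neurons

Let $V=(b,(V_g)_g)$ consist of a constant and one affine function for each group. At regular points, put

$$\Phi_V(x)=b+\sum_{g\text{ on at }x}V_g(x).$$

With $b^*=0$, we have $\Phi_{V^*}=F$.

**Lemma 3.** *There is a finite set $Z$ of regular zeros of $F$, each with $\pi<\bar\rho$ and $\max(w_1,w_2)>0$, such that $\operatorname{dist}(V,\mathbb RV^*)\le C\max_Z|\Phi_V|$ for all $V$.*

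*Proof.* The tuples $V$ form a finite-dimensional space. It therefore suffices to show that $V\in\mathbb RV^*$ whenever $\Phi_V$ vanishes at all such zeros.

Let $\Omega$ be an open ball in the coordinates other than $w$, on which $\pi<\bar\rho$ and the corresponding groups have constant states. Let $J\subset\{1,2,3,4\}$ meet both $\{1,2\}$ and $\{3,4\}$. Consider the product of $\Omega$ with the open orthant where exactly the $w_i$ with $i\in J$ are positive. There $F$ and $\Phi_V$ are affine functions $F_J$ and $\Phi_J$. Since $F_J$ is nonconstant and has a zero in this region, $\Phi_J=\mu_JF_J$ for some number $\mu_J$.

The entry of $V$ for the neuron of $w_2$ equals

$$\mu_{123}F_{123}-\mu_{13}F_{13}=\mu_{124}F_{124}-\mu_{14}F_{14}.$$

The coefficients of $w_3$ and $w_4$ give $\mu_{123}=\mu_{13}$ and $\mu_{124}=\mu_{14}$. So this entry is $\mu_{13}w_2=\mu_{14}w_2$. The same computation for the other three neurons shows that $\mu_{13},\mu_{14},\mu_{23},\mu_{24}$ have a common value $\mu$, and that the four entries are those of $\mu V^*$.

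In particular, $\mu$ does not depend on $\Omega$, and $\Phi_{V-\mu V^*}$ vanishes on all the regions with $J=\{1,3\}$. Lemma 1 now gives $V_g=\mu V_g^*$ for every other group, and then $b=0$. ∎

### A.4 The Sets $K_\pm$

The data are placed near the locations below. Coordinates that are not mentioned are at rest.

| Location | Description | Exempt groups |
|---|---|---|
| Frame | a point of $Z$ | none |
| Site $(c,J)$ | core point $c$, $z=0$, switches in $J$ on | gauge |
| Anchor point | $s=0$, switch III on | anchor |
| Tie | $s=0$, $z\in[-1,1]$, switch III on | anchor, gauge |
| Pin $k$ | $u_k=v_k=0$, its switch (a) on | pin walls and chain group of $k$ |
| Rail $(e,y)$ | $(u,v,s)\in\Gamma_e(1,[0,1])$, $r_{e,y}=0$, its switch (b) on | rail walls of $(e,y)$, anchor, chain groups |

We use the following sites:

- $(c_0,\{\mathrm I\})$, $(c_0,\{\mathrm{II}\})$ and $(c_0,\{\mathrm I,\mathrm{II}\})$;
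- $(c,J\cup\{\mathrm I\})$ for each equation $(c,J)$ of Lemma 2;
- $(c_0,\{j,\mathrm I\})$ for each switch $j$ in (c).

At each location, every group that is not exempt is on throughout or off throughout. At the anchor point, the tie and the pins, only the listed switch is on. On the rails, all pin walls are on as well.

Choose $\rho>0$ such that these states, and the inequality $\pi<\bar\rho$, persist on the closed $2\rho$-neighborhoods of the locations. We also require that, on this neighborhood of rail $(e,y)$, the orthogonal projection of $(u,v,s)$ onto $\Gamma_e(\mathbb R^2)$ lies in $\Gamma_e(\{\xi>0\})$.

Write $\mathbf e_z,\mathbf e_s,\dots$ for the coordinate vectors. The sets $K_\pm$ consist of the following points.

- **Frame.** For $x\in Z$, put $x+y\delta(\mathbf e_{w_1}+\mathbf e_{w_2})$ in $K_y$.
- **Sites.** Within distance $\rho$ of each site, fix $d$ affinely independent points $x$ of $\{z=0\}$. Put $x$ in $K_-$ and $x\pm\delta\mathbf e_z$ in $K_+$.
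- **Anchor point.** Within distance $\rho$ of it, fix $d$ affinely independent points $x$ of $\{s=0\}$. Put $x$ in $K_+$ and $x\pm\delta\mathbf e_s$ in $K_-$.
- **Tie.** Put its midpoint $x$ in $K_+$ and $x\pm(\mathbf e_z+\delta\mathbf e_s)$ in $K_-$.
- **Pins and rails.** Put the closed $\rho$-neighborhood of pin $k$ in $K_{-\varsigma_k}$, and that of rail $(e,y)$ in $K_y$.

The sets $U_\pm$ consist of the open $2\rho$-neighborhoods of the pins and rails, together with small open balls around the remaining points. The radius of these balls is fixed in Lemma 4.

## B Proofs

### B.1 Proof of Proposition 1

Call a neuron *idle* if its outgoing weights vanish. Another neuron of the same layer can be moved to its place without changing the function: copy the incoming weights, then transfer the outgoing weights linearly. Hence all placements of a network inside a strictly wider architecture are joined by paths along which the function is constant.

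On the training inputs, the outputs of a layer have rank at most $N$. We can thus move its outgoing weights linearly, preserving the next preactivations on the data, until all but $N$ neurons are idle. Do this in every layer of two given networks.

Now build the second network in the idle neurons of the first and interpolate the output layer. By convexity, the loss stays at most the larger of its two endpoint values. Finally, remove the first network and move the neurons to their places. ∎

### B.2 Proof of Theorem 1 for Two-Layer Networks

The width is $n$ plus a constant. Let $n$ be large, put $n_0=\lceil2\log_2n\rceil$, and let $\omega\in\{\mathrm A,\mathrm B\}^{n-n_0-1}$. Chain neuron $i\in\{1,\dots,n\}$ has parity $i\bmod2$. Its kind is "double" for $i\le n_0$, is read from $\omega$ for $n_0<i<n$, and is "end" for $i=n$. For large widths $m$, there are at least $2^{m/2}$ words $\omega$.

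We regard the anchor as neuron 0, with gain $\gamma_0=1$. Neuron $i$ then has sign $\varsigma_i=(-1)^{i+1}$. Put $P_0=1$ and $P_i=\gamma_0\cdots\gamma_{i-1}=2^{\min(i-1,n_0)}$ for $i\ge1$. Then

$$P_i\le2n^2,\qquad\sum_{i=1}^n\frac i{P_i}\le\sum_{i\ge1}i\,2^{1-i}+\frac{n^2}{2^{n_0}}\le5.\tag{1}$$

We write each neuron $a\sigma(\lambda)$ as $\operatorname{sign}(a)\,\sigma(\ell)$, where $\ell=|a|\lambda$ is its *form*. Let $V_g$ be the sum of the signed forms in group $g$. Let $W_j$ be the sum of the three signed forms of switch $j$, and let $b$ be the output bias. The gauge has form $\ell_G$, and neurons $0,\dots,n$ have forms $\ell_0,\dots,\ell_n$. We also write

$$S=\sum_{i=0}^n\varsigma_i\sigma(\ell_i).$$

**Lemma 4.** *The sets $U_\pm$ can be chosen independently of $n$ so that, for each $\omega$, a network $\theta^\omega$ satisfies $yf\ge cn^{-4}$ on $U_y$. The norms of its forms sum to at most $C$. The constant $c>0$ may depend on $\delta$.*

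*Proof.* Let $c_1,c_2>0$ be small, and put

$$\alpha_0=c_1n^{-4},\qquad t=\delta\alpha_0/8,\qquad \ell_G=tz,\qquad\ell_0=\alpha_0s,\qquad\ell_i=P_i\alpha_0\big(u_k-(i+1)v_k\big),$$

where $k$ is the type of neuron $i$. By (1), $\sum_i\|\ell_i\|\le Cc_1$.

Take $b=0$ and output weights $\pm1$. Keep the fixed neurons as in A.1, but replace $W_j^*$ by $W_j=\Lambda_j\cdot V$, with these exceptions:

- $W_{\mathrm I}=W_{\mathrm{II}}=-\frac t3(z+\frac\delta4)$;
- $W_{\mathrm{III}}=\alpha_0(\frac s2+\frac\delta4)$;
- the switch of a pin or rail with label $y$ receives the additional constant $yc_2t$.

For small $c_1$, all non-exempt neurons have their nominal states near every location.

Near the frame, $f=F+O(c_1)$, and $F$ has the correct strict signs at the data points. Near a site, the labels cancel, so

$$f/t=\sigma(z)-a(z+\delta/4)+O(c_2),\qquad a\in\{\tfrac13,\tfrac23\}.$$

The main term is negative at $z=0$ and positive at $z=\pm\delta$. Near the anchor point and the tie,

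$$f/\alpha_0=\delta/4-|s|/2+\delta\sigma(z)/8,$$

which also has the correct strict signs. None of the main terms depends on $n$. We choose the small balls of $U_\pm$ so that the signs persist on their closures, and then take $c_1,c_2$ small.

Near pin $k$, the identity $\sigma(\ell)-\ell/2=|\ell|/2$ gives

$$yf=\tfrac12|u_k+v_k|+\tfrac12|2u_k+v_k|-\tfrac12\sum_{i\text{ of type }k}|\ell_i|+c_2t\ \ge\ c_2t$$

for small $c_1$. Near rail $(e,y)$, it gives

$$yf=\tfrac12\sum_{i=0}^{15}|r_{e,y}+\psi_{e,i}|+yS+c_2t.$$

Consider a point $\Gamma_e(\xi,\tau)$ with $\xi>0$. For $i\equiv e\pmod 2$ and $i<n$, both $\ell_i$ and $\ell_{i+1}$ equal $P_{i+1}\alpha_0(\xi-(i+2)\tau)$, so these two neurons cancel. The only possible unpaired neurons are $0$ and $n$, and they are off when unpaired. Thus $S=0$ at this point.

Since $S$ is $Cc_1$-Lipschitz, near the rail $|S|$ is at most $Cc_1$ times the distance of $(u,v,s)$ from $\Gamma_e(\mathbb R^2)$. The first sum is at least a constant multiple of that distance. So $yf\ge c_2t$ here as well. ∎

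Next, we define a set $\mathcal T^\omega$ from which no path in $\mathcal C$ can escape. Consider networks whose output weights have the prescribed signs and whose $w_1$-neuron has a nonzero form. Divide $f$ by the norm of this form.

Let $\varphi_{k,1},\varphi_{k,2}$ be the actual forms of the pin walls of type $k$, and put

$$\tilde u_k=\varphi_{k,2}-\varphi_{k,1},\qquad\tilde v_k=2\varphi_{k,1}-\varphi_{k,2}.$$

When these are close to $u_k$ and $v_k$, each chain neuron of type $k$ has a unique decomposition

$$\ell_i=\alpha_i\tilde u_k-\beta_i\tilde v_k+\zeta_i,$$

where the affine function $\zeta_i$ does not depend on $(u_k,v_k)$. Put $\xi_i=\beta_i/\alpha_i$ and $\xi_0=1$.

Let $\mathcal T^\omega$ be the set of such networks in $\mathcal C$ that satisfy:

- **(T1)** The form of each fixed neuron is at distance less than $\eta$ from its nominal form.
- **(T2)** The norms $t=\|\ell_G\|$ and $\alpha_0=\|\ell_0\|$ are positive, $\|\ell_G/t-z\|<\eta$, and $\|\ell_0/\alpha_0-s\|<\eta$.
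- **(T3)** For $1\le i\le n$, we have $\alpha_i>0$, $\|\zeta_i\|<\eta\alpha_i$, and $|\xi_i-\xi_{i-1}-1|<\frac1{10}$.

Under these conditions, the direction of every form is within $C\eta$ of a nominal direction of its group. We fix $\eta$, independently of $\delta$, so small that two things hold. First, non-exempt neurons have their nominal states on the $2\rho$-neighborhoods of all locations. Second, the direction of a form identifies its group. The network $\theta^\omega$ lies in $\mathcal T^\omega$ if $c_1$ is small.

**Lemma 5.** *For small $\delta$, every $\theta\in\mathcal T^\omega$ satisfies (T1)–(T3) with $C\delta$ in place of $\eta$ and $\frac1{10}$. Moreover,*

$$t\le C\delta\alpha_0,\qquad\alpha_0\le C\delta,\qquad\sum_i\|\zeta_i\|\le Ct,\qquad\alpha_i\ge\tfrac12P_i\alpha_0\ge\tfrac1{30}\xi_i\alpha_0.\tag{2}$$

*Proof.* **Step 1: the frame.** Near $x\in Z$, the function $f=\Phi_V$ is affine and changes sign within distance $2\delta$. So $|\Phi_V(x)|\le C\delta\|V\|$. Lemma 3 gives $V=\mu V^*+O(\delta|\mu|)$ for some $\mu$.

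The entry of the $w_1$-neuron has norm 1 and is close to $w_1$, so $\mu=1+O(\delta)$. This improves (T1) and gives $\alpha_0\le C\delta$.

**Step 2: the sites.** Near a site $(c,J)$, we have $f=A+\sigma(\ell_G)$ with the affine function

$$A=b+\chi(c)\cdot V+\sum_{j\in J}W_j.$$

An affine function cannot have signs $+,-,+$ along a line. Hence $\ell_G$ vanishes somewhere on each segment $[x-\delta\mathbf e_z,x+\delta\mathbf e_z]$, and $|\ell_G|\le2\delta t$ on that segment. The points $x$ affinely span $\{z=0\}$, so $\ell_G/t=z+O(\delta)$, with the sign given by (T2).

The labels also give $A(x)<0$ and $A(x\pm\delta\mathbf e_z)>-2\delta t$. Since $A$ is affine, $|A|\le2\delta t$ at all three points. Thus $|\partial_zA|\le2t$ and $\|A\|\le Ct$.

The first three sites now give $b=O(t)$ and $W_{\mathrm I}=O(t)$. The functions $X_j=W_j-\Lambda_j\cdot V$ therefore solve the system of Lemma 2 up to $O(t)$. Together with the last family of sites, this yields

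$$W_j=\Lambda_j\cdot V+O(t)\ \text{ for the switches (a)–(c)},\qquad R\cdot V=O(t)\ \text{ for the labels }R\text{ in (c)}.\tag{3}$$

**Step 3: the anchor and the tie.** The same argument on the triples at the anchor point gives $\ell_0/\alpha_0=s+O(\delta)$.

On the tie triple, the second difference of $f$ is negative. The gauge contributes at least $t/2$ to it, the anchor contributes at least $-C\delta\alpha_0$, and the other neurons contribute zero. Hence $t\le C\delta\alpha_0$.

**Step 4: the pins.** On the ball around pin $k$, (3) gives

$$0<yf=\tfrac12|\varphi_{k,1}|+\tfrac12|\varphi_{k,2}|-\tfrac12\sum_{i\text{ of type }k}|\ell_i|+O(t).$$

Choose the coordinates $x'$ other than $(u_k,v_k)$ within $\rho/2$ of those of the pin, and solve $\tilde u_k=\tilde v_k=0$ for $(u_k,v_k)$. By Step 1 the solution is $O(\delta)$, so the resulting point lies in the ball.

At that point both wall forms vanish and $\ell_i=\zeta_i(x')$. Thus $\sum_{i\text{ of type }k}|\zeta_i(x')|\le Ct$. Summing over a fixed affinely spanning set of points $x'$ and over the types gives $\sum_i\|\zeta_i\|\le Ct$.

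**Step 5: the rails.** Choose a basis of the core linear forms that consists of nominal wall forms and includes all pin walls. Let $T$ be the linear map sending each basis element to the actual form of its wall. By Step 1, $T$ is within $O(\delta)$ of the inclusion map. Also $Tu_k=\tilde u_k$ and $Tv_k=\tilde v_k$. By (3), every wall with nominal form $\varphi^*$ has actual form $T\varphi^*+O(t)$.

Take a point of rail $(e,y)$ with parameter $\tau$. Move its core coordinates by $O(\delta)$, so that the images under $T$ of the core coordinate functions take the original core values. The new point $x$ lies in $K_y$, and the forms of the rail walls of $(e,y)$ are $O(t)$ there. By (3),

$$0<yf(x)=yS(x)+O(t).$$

By Steps 3 and 4, $S(x)=S_e(1,\tau)+O(\delta\alpha_0)$, where

$$S_e(\xi,\tau)=\sum_{\substack{0\le i<n\\ i\equiv e\ (\mathrm{mod}\ 2)}}\varsigma_i\Big[\gamma_i\alpha_i\,\sigma\big(\xi-(\xi_i+1)\tau\big)-\alpha_{i+1}\,\sigma\big(\xi-\xi_{i+1}\tau\big)\Big].$$

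This function is the same for both labels $y$. Hence $|S_e(1,\tau)|\le C\delta\alpha_0$ on $[0,1]$, and by homogeneity

$$|S_e(\xi,1)|\le C\delta\alpha_0\,\xi\qquad\text{for }\xi\ge1.\tag{4}$$

**Step 6: the chain.** Fix $0\le i<n$, let $e=i\bmod2$, and consider the window $[\xi_i,\xi_i+2]$. By (T3), both kinks of the $i$-th bracket of $S_e(\cdot,1)$ lie within $\frac1{10}$ of its center, and all other brackets are affine on it. Put $E_i=(i+1)\delta\alpha_0$. By (4), $S_e(\cdot,1)=O(E_i)$ on the window.

The $i$-th bracket vanishes on the first quarter of the window. So the sum of the other brackets is $O(E_i)$ there and, being affine, on the whole window. The $i$-th bracket is therefore $O(E_i)$ too. On the last quarter it equals

$$(\gamma_i\alpha_i-\alpha_{i+1})(\xi-\xi_i-1)+\alpha_{i+1}(\xi_{i+1}-\xi_i-1).$$

Consequently,

$$|\alpha_{i+1}-\gamma_i\alpha_i|\le CE_i,\qquad\alpha_{i+1}|\xi_{i+1}-\xi_i-1|\le CE_i.$$

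Divide the first inequality by $P_{i+1}$ and sum, using (1). This gives $\alpha_i=P_i\alpha_0(1+O(\delta))$. The second inequality and (1) then give $|\xi_{i+1}-\xi_i-1|\le C\delta$.

Finally, $\|\zeta_i\|\le Ct\le C\delta\alpha_i$. The last inequality in (2) follows from $P_i\ge i/5$ and $\xi_i\le3i$. ∎

**Lemma 6.** *For small $\delta$, the set $\mathcal T^\omega$ is open and closed in $\mathcal C$. It is disjoint from every permuted copy of $\mathcal T^{\bar\omega}$ for $\bar\omega\ne\omega$.*

*Proof.* The defining conditions are open. Suppose that networks in $\mathcal T^\omega$ converge to $\theta\in\mathcal C$. On a site triple, $f_\theta$ is still an affine function plus the gauge, so the limiting gauge form is nonzero.

By (2) and (T1), the norm of every form is at least a constant times that of the gauge, and this comparison does not depend on the normalization. So no form vanishes in the limit, the output weights keep their signs, and all normalizations converge. The estimates of Lemma 5 pass to the limit. They imply (T1)–(T3) once $C\delta<\min(\eta,\frac1{10})$.

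For the last claim, the direction of each neuron determines its group. The groups determine $\tilde u_k$ and $\tilde v_k$, and hence the numbers $\xi_i$, which increase with $i$. So the unordered collection of neurons determines $\omega$. ∎

Lemmas 4 and 6 prove Theorem 1 for $L=1$.

### B.3 Proof of Theorem 1 for Deep Networks

We prove a stronger statement by induction on $L$. To *freeze* a neuron means to replace its ReLU by the identity or by zero, according to a given activation pattern.

**Lemma 7.** *For every $L$ there are $d_0,m_0$ such that, for $d\ge d_0$, there are a closed cube $Q$ centered at the origin, a point $x^\circ\notin Q$ and constants $\eta_L,C>0$ with the following property. For every sufficiently small $\delta$, there are compact sets $K_y$ and open sets $U_y$ with $K_y\subset U_y\subset Q$. For all widths at least $m_0$, there are at least $2^{|m|/2}$ pairs $\theta^\omega\in\mathcal T^\omega\subset\mathcal C$ such that:*

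- **(P1)** *$\inf_{U_y}yf_{\theta^\omega}>0$ for both labels.*
- **(P2)** *The conclusions of Lemma 6 hold.*
- **(P3)** *For $\theta\in\mathcal T^\omega$, each first-layer preactivation $\lambda$ is nonconstant and satisfies $|\lambda(0)|\le C\delta\|\nabla\lambda\|$.*
- **(P4)** *For $\theta\in\mathcal T^\omega$, give each first-layer preactivation any value within $\eta_L\|\nabla\lambda\|$ of $\lambda(x^\circ)$. Then all hidden preactivations are nonzero and have the signs that they have in $\theta^\omega$ at $x^\circ$.*
- **(P5)** *Frozen in this pattern, $\theta^\omega$ computes the zero function. Some first-layer preactivation, the port preactivation, enters its output with a positive coefficient.*

At every depth, $x^\circ$ is the resting point with one change: both coordinates of the port switch exceed the half side length of $Q$ by 1.

**Base case.** For $L=1$, let $Q$ contain the $2\rho$-neighborhoods of all locations. Lemmas 4 and 6 give (P1) and (P2). By Lemma 5, the direction of each form is within $C\delta$ of a nominal direction. Nominal forms vanish at the origin and are bounded away from zero at $x^\circ$, which gives (P3) and (P4). Only the three neurons of the port are on at $x^\circ$, and they sum to zero, which gives (P5).

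**Setup of the induction step.** Take the objects for depth $L-1$, in some dimension $d'$, and mark them with primes.

Choose an affine function that vanishes at $x^{\circ\prime}$ and is positive on $Q'$. Small perturbations of it give affine coordinates $\pi$ in which $x^{\circ\prime}$ is $0$ and $Q'$ becomes a compact convex set $\Pi\subset(0,\infty)^{d'}$. We express all primed objects in these coordinates. Then (P3) holds at some point $\pi_*\in\Pi$, and (P4) holds at $0$ with some constant $\eta'$.

Apply the two-layer construction with $d'$ carry neurons and $\bar\rho=\eta'/(4\sqrt{d'})$. Mark its objects with the subscript 1, and write its input as $x=(\bar x,\pi)$.

For $\theta\in\mathcal T_1^\omega$, we define finitely many affine maps $\iota(\pi)=(\bar x(\pi),\pi)$, called *slices*:

- The *resting slice* has $\bar x$ at rest.
- For each group other than the carry neurons, and each point of its jump pair, choose nearby values of $\bar x$ that affinely span the $\bar x$-space and have the same states. Each value gives a slice with constant $\bar x$.
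- For each chain neuron $i$, of type $k$, and each $\xi\in\{\xi_i\pm\frac14,\xi_i\pm\frac12\}$, keep $\bar x$ at rest except for $(u_k,v_k)$. Determine these two coordinates by $(\tilde u_k,\tilde v_k)=(1,1/\xi)$.

The slices depend continuously on $\theta$. They map $\Pi$ into $Y\times\Pi$ for a fixed closed cube $Y$. Let $Y^+\supset Y$ be a bounded open cube. Choose $Q$ to contain $Y^+\times\Pi$ and the $2\rho$-neighborhoods of all locations. None of these sets depends on $\delta$.

The next lemma says that the slices detect every function the second layer can form from the first.

**Lemma 8.** *Let $\delta$ be small and $\theta\in\mathcal T_1^\omega$. No form vanishes on $\iota(\Pi)$ for any slice $\iota$. Let $D=\sum_jA_j\sigma(\ell_j)$ be any linear combination of the neurons other than the carry neurons, and put $D_*=\max_\iota|D(\iota(\pi_*))|$. Then*

$$\sup_Q|D|\le CD_*,\qquad|A_j|\,\|\ell_j\|\le CD_*\ \text{ for every }j\text{ that is not a chain neuron}.$$

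*Proof.* For the first claim, Lemma 5 and the nominal states cover every case except that of chain group $k$ on its own slices. There,

$$\ell_j=\alpha_j(1-\xi_j/\xi)+O(t)\qquad\text{with }|\xi-\xi_j|\ge\tfrac14.$$

The main term has absolute value at least $\alpha_j/(8\xi_j)\ge\alpha_0/240$. By (2), it dominates the error.

The constant slices near a point of a jump pair bound the affine piece of $D(\cdot,\pi_*)$ at that point by $CD_*$. Subtract the two pieces of the pair. For each group $g$, the affine function $\sum_{j\in g}A_j\ell_j(\cdot,\pi_*)$ then has norm at most $CD_*$. If $g$ is a single neuron $j$, the $\bar x$-gradient of $\ell_j$ is comparable to $\|\ell_j\|$. This proves the coefficient bound.

Now fix a chain group $k$, and let $i$ range over it. Put

$$\tilde D(u,v)=\sum_iA_i\alpha_i\,\sigma(u-\xi_iv),\qquad E=D_*+t\max_i|A_i|.$$

By (2), the contribution of this group to $D$ differs from $\tilde D(\tilde u_k,\tilde v_k)$ by at most $Ct\max_i|A_i|$ on $Q$.

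On the four slices of neuron $i$, the other chain groups are off. So $|\tilde D(\xi,1)|\le C\xi_iE$ at the four corresponding values of $\xi$. The function $\tilde D(\cdot,1)$ is affine on each half of $[\xi_i-\frac12,\xi_i+\frac12]$, and its slope jumps by $A_i\alpha_i$ at $\xi_i$. Therefore

$$|A_i|\alpha_i\le C\xi_iE,\qquad|\tilde D(1,1/\xi_i)|\le CE.$$

By (2), the first bound gives $t|A_i|\le C\delta E$. Hence $E\le2D_*$.

The function $\tilde D(u,v)-\tilde D(-u,-v)=\sum_iA_i\alpha_i(u-\xi_iv)$ is linear. Its coefficients are $O(D_*)$, because the $(u_k,v_k)$-gradient of $\sum_iA_i\ell_i$ is $O(D_*)$. Also $\tilde D(-1,0)=\tilde D(0,1)=0$. It follows that $\tilde D=O(D_*)$ at the points $\pm(1,1/\xi_i)$, $\pm(1,0)$ and $\pm(0,1)$.

Consecutive rays through these points enclose at most a right angle, and $\tilde D$ is linear between them. So $|\tilde D(u,v)|\le CD_*\|(u,v)\|$ everywhere. Summing over the boundedly many groups completes the proof. ∎

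**The new data and sets.** Define

$$K_y=K_{1,y}\cup(Y\times K_y'),\qquad U_y=U_{1,y}\cup(Y^+\times U_y').$$

The new indices are pairs $(\omega,\omega')$, so there are at least $2^{|m|/2}$ of them. Let $\mathfrak a$ be the activation pattern of $\theta'^{\omega'}$ at $\pi=0$. For a network $\theta$ of depth $L$, let $\theta^{\mathrm{lin}}$ be the two-layer network obtained by freezing layers $2,\dots,L$ in the pattern $\mathfrak a$.

Let $\mathcal T^{(\omega,\omega')}$ consist of the networks $\theta\in\mathcal C$ that satisfy:

- **(D1)** On $K_{1,\pm}$, the preactivations of layers $2,\dots,L$ are nonzero and have the pattern $\mathfrak a$.
- **(D2)** $\theta^{\mathrm{lin}}\in\mathcal T_1^\omega$.
- **(D3)** $\theta^\iota\in\mathcal T'^{\omega'}$ for every slice $\iota$ of $\theta^{\mathrm{lin}}$.

Here $\theta^\iota$ is defined as follows. By Lemma 8, the first layer is affine on $\iota(\Pi)$. Merging it into the second layer gives a network $\theta^\iota$ of depth $L-1$ that computes $f_\theta\circ\iota$ on $\Pi$. This network depends continuously on $\theta$. It lies in $\mathcal C'$ whenever $\theta\in\mathcal C$ satisfies (D2), because $\iota(K_y')\subset Y\times K_y'$.

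**(D2) and (D3) imply (D1).** Write a second-layer preactivation as

$$H=B(\sigma(\ell_\pi))+D.$$

Here $\ell_\pi=\pi+O(\delta)$ is the vector of normalized carry forms, $B$ is affine, and $D$ is as in Lemma 8. Put $G=\|\nabla B\|$. The corresponding first-layer preactivation of $\theta^\iota$ is

$$\lambda^\iota=B+D\circ\iota+O(\delta G)\qquad\text{on }\Pi.$$

Since $\Pi$ has nonempty interior, Lemma 8 bounds its gradient by $C(G+D_*)$.

On the resting slice, $D$ vanishes. So its preactivation $\lambda^0$ equals $B+O(\delta G)$ as an affine function, and $G>0$ by (P3). Apply (P3) to $\lambda^\iota$ and $\lambda^0$, and subtract. This gives $D_*\le C\delta(G+D_*)$, hence

$$D_*\le C\delta G,\qquad\sup_Q|D|\le C\delta G.\tag{5}$$

At a point $x\in K_{1,\pm}$ we have $\pi<\bar\rho$, so $\|\sigma(\ell_\pi(x))\|\le\eta'/4+C\delta$. By (5),

$$|H(x)-\lambda^0(0)|\le(\eta'/4+C\delta)G<\eta'\|\nabla\lambda^0\|.$$

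This holds for every second-layer neuron. Property (P4) of the network of the resting slice now gives (D1).

**Property (P2).** By (D1), $f_\theta=f_{\theta^{\mathrm{lin}}}$ on $K_{1,\pm}$. All three conditions are open.

Suppose that networks satisfying them converge to $\theta\in\mathcal C$. The inequalities of (D1) hold weakly in the limit, so this identity persists and $\theta^{\mathrm{lin}}\in\mathcal C_1$. Lemma 6 gives (D2). The slices therefore converge, and $\theta^\iota\in\mathcal C'$. The induction hypothesis gives (D3), and (D1) follows by the preceding paragraph. Thus the set is closed in $\mathcal C$.

By (D1), $\theta^{\mathrm{lin}}$ is obtained by freezing the actual pattern of $\theta$ on $K_{1,\pm}$. Permuting the neurons of $\theta$ therefore only permutes those of $\theta^{\mathrm{lin}}$ and of the network of the resting slice. These two networks determine $\omega$ and $\omega'$.

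**Properties (P3) and (P4).** Property (P3), and the first-layer signs in (P4), follow from (D2) as in the base case.

Under the perturbations allowed in (P4), only the three port neurons of the first layer are on. By (5) and the coefficient bound of Lemma 8, each second-layer preactivation then equals $B(0)+O(\delta G)$. Property (P4) of the network of the resting slice gives the pattern $\mathfrak a$ in the remaining layers.

**Properties (P1) and (P5).** Let $\theta^{(\omega,\omega')}$ have the first layer of $\theta_1^\omega$. Feed the carry outputs $\sigma(\pi)$ into $\theta'^{\omega'}$, and add $\mu f_{\theta_1^\omega}$ to the port preactivation of $\theta'^{\omega'}$. The number $\mu>0$ is small and may depend on the widths.

On $Y^+\times U_y'$ we have $\sigma(\pi)=\pi$. As $\mu\to0$, the output converges uniformly to $f_{\theta'^{\omega'}}(\pi)$, and every slice network converges to $\theta'^{\omega'}$. For small $\mu$, this gives a positive margin on these sets, as well as (D3).

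On $U_{1,y}$ we have $\|\sigma(\pi)\|\le\eta'/4$. For small $\mu$, the later layers have the pattern $\mathfrak a$, by (P4) at depth $L-1$. By (P5) at depth $L-1$, the frozen network is $\theta_1^\omega$ with its output weights multiplied by a positive number. This gives the remaining part of (P1), together with (D1) and (D2). It also reduces (P5) to the base case.

This proves Lemma 7. Properties (P1) and (P2) imply Theorem 1. ∎

### B.4 Proof of Theorem 2

The support of class $y$ is a compact subset of $U_y$. Choose $\epsilon_0$ so that its closed $l_\infty$-neighborhood of radius $\epsilon_0$ lies in $U_y$. The networks of Theorem 1 are then almost surely robust, for all $\epsilon\le\epsilon_0$ and all $p$.

Cover each $K_y$ by finitely many $l_1$-balls of radius $\epsilon/2$ centered in $K_y$. Choose $\kappa>0$ so that there are at most $1/\kappa$ balls in total, and a sample falls in each ball, with the corresponding label, with probability at least $4\kappa$. By the Chernoff bound, every ball contains at least $\kappa N$ such samples, except with probability at most $e^{-\kappa N}/\kappa$.

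On this event, every point of $K_y$ lies in the perturbation sets of at least $\kappa N$ samples with label $y$, for every $p$. Hence, at all widths,

$$\theta\notin\mathcal C\quad\Longrightarrow\quad\mathcal E_\epsilon(\theta)\ge\kappa\ \text{ and }\ \mathcal L_\epsilon(\theta)\ge\kappa\log2.\tag{6}$$

Part 1 follows from Theorem 1. For part 2, scale up the output layers of these networks. This keeps each in its component of $\mathcal C$ and sends its loss to zero. By (6), $\{\mathcal L_\epsilon\le\tau\}\subset\mathcal C$. ∎

### B.5 Proof of Theorem 3

We may assume $\eta_L<1$. Let $O$ be the Euclidean ball of radius $\eta_L$ around $x^\circ$. By (P4) and (P5), every network in any $\mathcal T^\omega$ is affine on $O$, and $\theta^\omega$ vanishes there.

Let $q$ be a coordinate of the first-layer port switch. Give the three points $x^\circ+j\eta_L\mathbf e_q/2$, for $j=-1,0,1$, the labels $+,-,+$. Take $\epsilon\le\epsilon_0$ so small that the $l_\infty$-balls of radius $2\epsilon$ around them lie in $O$ and have disjoint ranges of $q$.

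Take $\mathcal D$ and $\kappa$ from B.4. Form the mixture that gives weight $1-\kappa/4$ to $\mathcal D$ and weight $\kappa/12$ to the uniform distribution on each of the three $l_1$-balls of radius $\epsilon$ around the new points. Except with probability exponentially small in $N$, (6) holds and each new ball receives between $\kappa N/24$ and $\kappa N/6$ samples.

As we scale up the output of $\theta^\omega$, its loss tends to a limit of at most $\frac\kappa2\log2$. Put $\tau=\frac{3\kappa}4\log2$. By (6) and (P2), the component of the scaled network in $\{\mathcal L_\epsilon\le\tau\}$ lies in $\mathcal T^\omega$. Every network in it is affine on $O$ and so misclassifies one of the three centers. That center lies in the perturbation set of every sample from its ball. Thus $\mathcal E_\epsilon\ge\kappa/24$.

Finally, three ReLU neurons in the coordinate $q$ give a function that vanishes on $Q$ and has the correct strict signs on the three new ranges of $q$. Two neurons carry this function through each later layer. Adding it to a network $\theta^\omega$ with all widths $m_0$ gives a robust network with widths at most $m_0+3$. Hence $\inf\mathcal L_\epsilon=0$. ∎

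### B.6 Proof of Theorem 4

The first statement is Lemma 4.

For the second, let $R$ bound $\|(x,1)\|_2$ on $U_+\cup U_-$, and fix a robust network $\theta^*$ of width $m_0$. Suppose that $\operatorname{mar}(\theta)>m_0R/m$. Shrink to zero the output weights of the $m_0$ neurons with the smallest values of $|a_j|\|\lambda_j\|$. On the perturbation sets, this changes the output by at most

$$\frac{m_0R}{m}\sum_j|a_j|\,\|\lambda_j\|,$$

so the network stays robust.

Build $\theta^*$ in the idle neurons and interpolate the output layer. The network again stays robust, since a convex combination of robust functions is robust. By B.1, all placements of $\theta^*$ are connected through networks computing the same function. ∎
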